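# Event Counts of Decoupled Threshold Triggers in Adaptive Consensus with Discrete Control Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the events generated by the fully distributed consensus controller of Cheng, Lv, Li and Duan, in which broadcast states are held constant and each agent compares its own holding error with a threshold. The graph is strongly connected or rooted at a leader. When the dominant non-decaying motion of the agents is excited, their dynamic trigger generates exponentially many events, and we compute the exponent. We then allow any nonincreasing threshold with bounded logarithmic derivative. Square integrability guarantees consensus with bounded adaptive gains. For vanishing thresholds it is also necessary, either if a small mismatch among the thresholds must be tolerated, or if single-input agents share a threshold with concave reciprocal. For oscillators and double integrators, bounded gains therefore cost more than order $T^{3/2}$ events by time $T$ in these cases, and an integral test decides which budgets are attainable. If the gains may diverge, the least worst-case order for such single-input agents, over shared thresholds with concave reciprocal, is exactly $T^{4/3}$.

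## 1 Introduction

Event triggering is meant to save transmissions and actuator updates. Its usual certificate, the absence of Zeno behavior, says only that finitely many events occur in finite time. The actual number of events may still be prohibitive.

This paper studies that number for the framework of fully distributed consensus with discrete communication and control (FDCDCC) introduced in [5]. There, broadcast states are held constant, so a moving agent carries a sawtooth error. The triggers are decoupled from the neighbors, so nothing visibly aligns these sawteeth, and the adaptive gains integrate their squared differences. We ask how few events this controller can work with, and whether the feedback aligns the sawteeth by itself.

### 1.1 Literature Review

Event-triggered consensus is surveyed in [10], and exponentially decaying thresholds were used in [11]. The adaptive protocols of [3,6] need no global information but update the inputs continuously. Piecewise constant inputs were obtained in [4], where integrable offsets in quadratic triggers were shown to be sufficient, and in [5], where the triggers are decoupled as well. Neither [4] nor [5] determines the growth of the event count.

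For a given signal, the rate of threshold sampling is approximately the speed divided by the threshold [8]. Such sampling can cause limit cycles in a single loop [2]. Time and event triggering of noisy single integrators were compared in [7]. Under continuous communication, node gains with a dead zone were analyzed on directed graphs in [12], by separating large gains from bounded ones and weighting the Lyapunov function by inverse gains. Our Theorem 1 adapts that technique. We know of no earlier necessary condition on the thresholds, or lower bound on the event count, for the controller of [5].

### 1.2 Main Contribution

We leave the controller of [5, Section 3] unchanged and vary its thresholds among nonincreasing functions with bounded logarithmic derivative. The graph is strongly connected or rooted at a leader, and the agents admit a non-decaying motion.

First, we derive an asymptotically exact event count for solutions with bounded gains and vanishing thresholds in which the dominant motion is excited. For the trigger of [5], the count is exponential.

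Second, we show that a vanishing threshold always keeps the gains bounded if and only if it is square integrable. Necessity is proved when the thresholds may be slightly unequal, and for single-input agents sharing a threshold with concave reciprocal. The latter case rests on an integer-valued identity, which shows that the sawteeth of a fast leader and a high-gain follower keep their initial offset forever, up to a small error.

Third, for oscillators and double integrators we obtain the sharp exponents within these classes. The exponent is $3/2$ with bounded gains. It is $4/3$ in the single-input shared-threshold class if the gains may diverge.

### 1.3 Organization of the Paper

Section 2 states the problem and Section 3 counts the events. Sections 4 and 5 treat bounded and unrestricted gains, respectively. Section 6 discusses examples, and Section 7 concludes. Technical lemmas are proved in the appendices.

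### 1.4 Notation

$L_2$ means $L_2[0,\infty)$, $|E|$ is the measure of a set $E$, and $\otimes$ is the Kronecker product. Vectors without an index are stacked over the agents, and index sets select subvectors and submatrices. Positive constants $c,C$ may change from line to line.

## 2 Problem Formulation

Consider $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\tag{1}$$
with $(A,B)$ stabilizable. The graph has node set $\mathcal V$, adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$. The following assumptions hold throughout.

**Assumption 1.** The graph is strongly connected, or has a directed spanning tree rooted at a leader, that is, an agent without neighbors.

**Assumption 2.** $Ae^{At}$ does not tend to zero as $t\to\infty$.

Consensus means $\xi=(\mathcal L\otimes I)x\to0$. By the Jordan form,
$$Ae^{At}=\phi(t)\big(P(t)+o(1)\big),\qquad \phi(t)=(1+t)^me^{\nu t},\tag{2}$$
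where $\nu\ge0$, $m\ge 0$ is an integer, and $P\not\equiv0$ is a matrix trigonometric polynomial. Put $\Phi(T)=\int_0^T\phi$. Harmonic oscillators and double integrators have $\phi\equiv1$.

As in [5], choose $Q>0$ such that $H=B^TQ$ satisfies
$$QA+A^TQ\le H^TH-2\mu Q\tag{3}$$
for some $\mu>0$. Then $A-BH$ is Hurwitz. Let $y_i=Hx_i$. A hat denotes the value at the agent's latest event instant $t_k^i$, and $\tilde y_i=\hat y_i-y_i$. The protocol is
$$w_i=\sum_ja_{ij}(\hat y_i-\hat y_j),\qquad u_i=-\hat d_iw_i,\qquad \dot d_i=\|w_i\|^2,\quad d_i(0)\ge1,\tag{4}$$
$$t_{k+1}^i=\inf\{t>t_k^i:\ \|\tilde y_i\|\ge\delta_i(t)\ \vee\ d_i-\hat d_i\ge\theta_1e^{-\theta_2(t-t_k^i)}\},\tag{5}$$
with $t_0^i=0$ and $\theta_1,\theta_2>0$. We call the two alternatives in (5) the state condition and the gain condition. They ensure $\|\tilde y_i\|\le\delta_i$ and $0\le d_i-\hat d_i\le\theta_1$.

All thresholds are assumed *regular*: positive, locally Lipschitz, and such that $0\le-\dot\delta_i\le\Lambda\delta_i$ for some constant $\Lambda$. The protocol of [5, Section 3] is the case
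$$\delta_i^2=\gamma_i\varepsilon_i,\qquad \dot\varepsilon_i=-k_i\varepsilon_i-\sigma_i\|\tilde y_i\|^2,\tag{6}$$
with positive $\gamma_i,k_i,\sigma_i,\varepsilon_i(0)$. These thresholds are regular and belong to $L_2$.

Let $\mathcal N_i(T)$ be the number of events of agent $i$ in $(0,T]$. Our aim is to determine how slowly it can grow.

## 3 Event Counts for FDCDCC

We introduce two auxiliary variables. If there is a leader, let $\bar x$ be its state. Otherwise take $r>0$ with $r^T\mathcal L=0$, and let $\bar x$ be the mean of the $x_i$ with weights $r_i/\hat d_i$. Since $\sum_i r_iw_i=0$, we have $\dot{\bar x}=A\bar x$ between events. When $\hat d_i$ jumps to $\hat d_i^+$, this mean jumps by
$$J=-\frac{r_i/\hat d_i-r_i/\hat d_i^+}{\sum_jr_j/\hat d_j^+}\,(x_i-\bar x),\qquad \|J\|\le\frac{\hat d_i^+-\hat d_i}{\hat d_i}\|x_i-\bar x\|.\tag{7}$$
Simultaneous jumps are processed one at a time.

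Next let $U\ne\mathcal V$ contain no leader, and let $S=\mathcal V\setminus U$. Every node is reachable from $S$, so $\mathcal L_{UU}$ is a nonsingular $M$-matrix. The variable $\zeta=(\mathcal L_{UU}^{-1}\otimes I)\xi_U$ satisfies
$$\dot\zeta_i=A\zeta_i-\hat d_iBw_i+Bf_i,\qquad w_U=(\mathcal L_{UU}\otimes H)\zeta+((\mathcal L\otimes I)\tilde y)_U,\tag{8}$$
where $f=(\mathcal L_{UU}^{-1}\mathcal L_{US}\otimes I)u_S$.

**Theorem 1.** *Every solution of (1), (4), (5) exists on $[0,\infty)$ without Zeno behavior. If all $\delta_i\in L_2$, then $\xi$ and the gains are bounded in terms of $\|\xi(0)\|$, $d(0)$ and the $L_2$ norms of the thresholds. Whenever the gains are bounded and all $\delta_i\to0$, we have $\xi\to0$ and $u\to0$.*

**Proof.** Let $d_*$ be as in Lemma 2 of Appendix A, and let $U(t)$ be the set of non-leaders with $\hat d_i(t)\ge d_*$. Consider an existence interval $[0,T)$ on which the thresholds are square integrable. It splits into at most $N+1$ intervals on which $U$ is constant.

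On each of them, an agent outside $U$ is a leader or has $d_i\le d_*+\theta_1$, so its $w_i$ and $u_i$ are bounded in $L_2$. Integrating the inequalities of Lemma 2 bounds $w_U$ in $L_2$ in terms of $\|\xi\|$ at the left endpoint. This bounds the gains, and hence $u$ in $L_2$. Finally,
$$\dot\xi=(I\otimes(A-BH))\xi+(I\otimes B)\big[w+(\mathcal L\otimes I)(u-\tilde y)\big]\tag{9}$$
bounds $\xi$. Induction over the intervals gives the asserted bounds.

If $T<\infty$, then $w$, $u$, $x$, $\dot y$ and $\dot d$ are bounded on $[0,T)$, while $\delta_i\ge\delta_i(0)e^{-\Lambda T}$. The inter-event times are thus bounded below there, and the solution continues.

For the last assertion, bounded gains give $w,u\in L_2$. The input of the stable system (9) is then an $L_2$ signal plus a vanishing one. Hence $\xi\to0$, and so $w,u\to0$. ∎

**Remark 1.** The extra quadratic gain that [5, Section 4] introduces for directed graphs is therefore not needed for convergence.

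By Lemma 3, for every solution with bounded gains and vanishing thresholds there is a trigonometric polynomial $p$ with
$$\dot y_i(t)=\phi(t)\big(p(t)+o(1)\big),\qquad i=1,\dots,N.\tag{10}$$
We call such a solution *moving* if $p\not\equiv0$. The same lemma shows that, for $L_2$ thresholds, adding a suitable large vector to all initial states produces a moving solution.

**Theorem 2.** *If the gains are bounded and the thresholds vanish, then $\mathcal N_i(T)=O(\Phi(T)/\delta_i(T))$. If the solution is moving, then as $T\to\infty$,*
$$\mathcal N_i(T)\sim\int_0^T\frac{\phi\|p\|}{\delta_i}\,dt\ \ge\ c\,\frac{\Phi(T)}{\delta_i(T/2)}.\tag{11}$$
*In particular, every moving solution under the dynamic rule (6) satisfies*
$$\lim_{T\to\infty}\frac{\ln\mathcal N_i(T)}{T}=\nu+\frac{k_i}{2}+\frac{\sigma_i\gamma_i}{6}.\tag{12}$$

**Proof.** Let $n_i(t)$ be the reciprocal length of the inter-event interval containing $t$, so that $\mathcal N_i(T)=\int_0^Tn_i+O(1)$. Since $d_i$ converges, a late interval shorter than one ends by the state condition. Hence (10) gives $n_i\le C\phi/\delta_i$ for large $t$, which proves the first claim.

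Let $G_\kappa=\{t:\|p(t)\|\ge\kappa\}$. By Lemma 4, $n_i\sim\phi\|p\|/\delta_i$ on $G_\kappa$, and the complement of $G_\kappa$ has measure at most $C\kappa^{1/n}$ in each unit interval. The function $\phi/\delta_i$ varies by a bounded factor on unit intervals. Consequently, the integral in (11) is comparable to $\int_0^T\phi/\delta_i$, and the complement of $G_\kappa$ contributes a relative error $O(\kappa^{1/n})$. Letting $\kappa\to0$ gives the equivalence. The inequality follows by integrating over $[T/2,T]$.

Under (6),
$$-2\frac{d}{dt}\ln\delta_i=k_i+\sigma_i\gamma_i\frac{\|\tilde y_i\|^2}{\delta_i^2}.$$
The last quotient lies in $[0,1]$. By Lemma 4, its mean over an inter-event interval meeting $G_\kappa$ tends to $1/3$. Letting $\kappa\to0$ gives $\ln\delta_i=-(k_i/2+\sigma_i\gamma_i/6)t+o(t)$, and (12) follows from (11). ∎

**Remark 2.** Even for bounded oscillations, the rule (6) generates exponentially many events, and its dynamic term increases the exponent.

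## 4 The Least Event Count with Bounded Gains

Theorem 2 suggests using thresholds that decay more slowly. Bounded gains require only the *differences* $\hat y_i-\hat y_j$ to lie in $L_2$, so aligned sawteeth could in principle permit thresholds outside $L_2$. This section examines that possibility.

### 4.1 The Case of Unequal Thresholds

**Theorem 3.** *Suppose that the thresholds vanish and that $\delta_j\le\vartheta\delta_i$ for two agents and some $\vartheta<1$. If a solution has bounded gains and is moving, then $\delta_i\in L_2$.*

**Proof.** Since $w\in L_2$ and $\ker\mathcal L$ is spanned by $\mathbf 1$, we have $\hat y_i-\hat y_j\in L_2$. Put $\beta=(1-\vartheta)/4$, and fix $\kappa$ such that $G_\kappa$ fills at least half of every unit interval.

Let $\mathcal I=[s,s+h)$ be a late inter-event interval of agent $i$ meeting $G_\kappa$. By Lemma 4, $\mathcal I\subset G_{\kappa/2}$, and the inter-event intervals of agent $j$ that meet $\mathcal I$ have length at most $(\vartheta+\beta)h$.

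Take $t\in[s,s+\beta h)$ and $t'=t+(1-\beta)h$. The latest samples of agent $j$ at these two times are at least $2\beta h$ apart. Between them, $\dot y_j$ is asymptotic to a constant vector of length $\delta_i(s)/h$. Thus $\|\hat y_j(t')-\hat y_j(t)\|\ge\beta\delta_i(s)$, whereas $\hat y_i(t')=\hat y_i(t)$. Integrating over $t$ yields
$$\int_{\mathcal I}\|\hat y_i-\hat y_j\|^2\ge\frac{\beta^3}{2}\int_{\mathcal I}\delta_i^2.$$
Summation gives $\int_{G_\kappa}\delta_i^2<\infty$, and monotonicity gives $\delta_i\in L_2$. ∎

### 4.2 The Case of Equal Thresholds

Equal thresholds give equal sawtooth frequencies, so only a phase offset can prevent cancellation. The next result shows that such an offset can persist for all time.

**Theorem 4.** *Consider single-input agents, with leader 1 and one follower 2. Let $\delta_1=\delta_2=\delta$ with $1/\delta$ concave, and fix $M>0$. Suppose that*
$$\|x_2(0)-x_1(0)\|\le M,\qquad \max_{[s,s+1]}|\dot y_1|\ge R\quad\text{for all }s\ge0.\tag{13}$$
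*If $d_2(0)$ and $R$ are sufficiently large, then for all $t\ge0$,*
$$\operatorname{dist}\Big(\frac{w_2(t)}{\delta(t)}-\frac{w_2(0)}{\delta(0)},\ \mathbf Z\Big)\le C\big(d_2(0)^{-1/2}+R^{-1/(12n)}\big),\tag{14}$$
*with $C$ independent of $d_2(0)$, $R$ and $t$. In particular, on a nonempty open set of initial states and gains, $|w_2(t)|\ge\delta(t)/4$ for all $t\ge0$.*

**Proof.** Write $w=w_2$, $d=d_2$, $\Delta=x_2-x_1$, $b=HB>0$ and $\alpha=1/(3n)$. The right derivative $\chi$ of $1/\delta$ is nonnegative and nonincreasing, and
$$\chi\delta\le\Lambda,\qquad \delta(s)\le(1+\Lambda(t-s))\,\delta(t)\quad(s\le t).\tag{15}$$
For large $d(0)$, Lemma 5 of Appendix B with $U=\{2\}$, together with (15), gives
$$\|\Delta(t)\|+|w(t)|\le C\delta(t).\tag{16}$$

We first exclude the gain condition. Using (16), choose $h_0\le1$ with $h_0\sup w^2<\theta_1e^{-\theta_2}$. The functions $HAe^{At}x$ form a finite-dimensional translation-invariant space. By equivalence of norms and (13), the oscillation of $y_1$ on every interval of length $h_0$ is at least $cR$. That of $y_2$ is at least $cR-C>2\delta(0)$ for large $R$. Hence all inter-event times are at most $h_0$, and the gain condition is never met.

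Every jump of $\hat y_1$ or $\hat y_2$ therefore equals $\pm\delta(t)$. Thus $w/\delta$ has integer jumps, and its derivative between them is $w\chi$. This gives the identity
$$\frac{w(t)}{\delta(t)}-\frac{w(0)}{\delta(0)}-\int_0^tw\chi\,d\tau\in\mathbf Z.\tag{17}$$

For integers $l\ge0$, let $F_l=\max_{s\in[l,l+1]}|\int_l^sw|$. The second mean value theorem bounds the integral in (17) by $\sum_l\chi(l)F_l$. Applying the same theorem to $w=(HA\Delta-H\dot\Delta)/(b\hat d)$, and using (16), gives
$$F_l\le C\delta(l)/d(l).$$
A second bound comes from the cancellation of the means of the two sawteeth. By Lemma 6,
$$F_l\le C\delta(l)\big[e^{-\mu l/2}+d(l)^3(\delta(l)/R)^\alpha\big].$$
Since $\min\{1/d,\,X+d^3Y\}\le(X/d)^{1/2}+Y^{1/4}$ for $X,Y\ge0$, the two bounds imply
$$\sum_l\chi(l)F_l\le Cd(0)^{-1/2}\sum_le^{-\mu l/4}+CR^{-\alpha/4}\sum_l\chi(l)\delta(l)^{1+\alpha/4}.$$
The last series converges, because its summand is nonincreasing and $\int_0^\infty\chi\delta^{1+\alpha/4}\le(4/\alpha)\delta(0)^{\alpha/4}$. This proves (14).

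For the final claim, use Lemma 3 to choose $x^0$ with $HP(t)x^0\not\equiv0$. By (2) and analyticity,
$$\inf_{s\ge0}\ \phi(s)^{-1}\max_{t\in[s,s+1]}|HAe^{At}x|\ge c$$
for $x=x^0$, and hence for all $x$ near $x^0$. Scaling gives an open set of leader states satisfying (13). Take $M>\|B\|\delta(0)/b$, require $H\Delta(0)/\delta(0)\in(3/8,5/8)$, and make the right side of (14) smaller than $1/8$. ∎

### 4.3 An Integral Test

Call a vanishing threshold $\delta$ *admissible* if the choice $\delta_i=\delta$ gives bounded gains for all graphs satisfying Assumption 1 and all initial states and gains. Call it *robustly admissible* if, for some $\vartheta\in(0,1)$, the same holds for all choices $\delta_i=c_i\delta$ with $c_i\in[\vartheta,1]$.

**Theorem 5.**

*(i) A vanishing threshold $\delta$ is robustly admissible if and only if $\delta\in L_2$. For single-input agents and concave $1/\delta$, it is admissible if and only if $\delta\in L_2$.*

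*(ii) If $\delta_i=c_i\delta$ with $\delta\in L_2$, every moving solution satisfies*
$$\int^\infty\Big(\frac{\Phi(T)}{\mathcal N_i(T)}\Big)^2dT<\infty,\qquad \frac{\mathcal N_i(T)}{\sqrt T\,\Phi(T)}\to\infty.$$

*(iii) Conversely, let $\omega>0$ be continuous and nondecreasing, with $1/\omega\in L_2$. Then some robustly admissible threshold gives consensus with $\mathcal N_i(T)=O(\Phi(T)\omega(T))$ for all solutions.*

**Proof.** Sufficiency in (i) is Theorem 1. For the first necessity claim, take a leader with $HP(t)x_1(0)\not\equiv0$, one follower, and $c_1\ne c_2$. A solution with bounded gains is then moving, so Theorem 3 applies. For the second, Theorem 4 supplies solutions with $d_2(T)\ge\frac1{16}\int_0^T\delta^2$.

Part (ii) follows from (11), since a nonincreasing $\delta\in L_2$ satisfies $\sqrt t\,\delta(t)\to0$.

For (iii), solve $\dot\delta=-\delta+1/\omega$ with $\delta(0)=1/\omega(0)$. Then $\delta\ge1/\omega$, so $\delta$ is regular, and $\delta\in L_2$. Theorems 1 and 2 finish the proof. ∎

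**Remark 3.** For $\phi\equiv1$, the budget $O(T^{3/2}\ln^qT)$ is attainable by a robustly admissible threshold exactly when $q>1/2$. The gains are bounded if and only if $u\in L_2$, so this is also the price of finite control energy.

## 5 The Least Event Count with Unrestricted Gains

We now require consensus alone. A coarser threshold saves samples of the common motion, but it makes the gains grow, and large gains cause events of their own.

**Theorem 6.** *Consider single-input agents with $\phi\equiv1$ and a common threshold $\delta$.*

*(i) For $\delta(t)=(1+t)^{-1/3}$, every solution on every graph satisfying Assumption 1 reaches consensus, and $\mathcal N_i(T)=O(T^{4/3})$.*

*(ii) For every $\delta$ with $1/\delta$ concave, the network of one leader and one follower has a nonempty open set of initial states and gains on which $\mathcal N_1(T)+\mathcal N_2(T)\ge cT^{4/3}$ for all large $T$.*

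**Proof.** (i) Choose $d_*$ large enough for Lemmas 2 and 5. The set $U$ in the proof of Theorem 1 is eventually constant, and then $w_S,u_S\in L_2$. Integrating Lemma 2 gives
$$d_i(t)\le C(1+t)^{1/3}.\tag{18}$$
We claim that $\xi\to0$ and that the jumps (7) are absolutely summable.

Suppose $U=\mathcal V$. Lemma 2 gives $V\le C\delta^2$, so $\|x_i-\bar x\|^2\le C\hat d_iV\le C(1+t)^{-1/3}$. The relative jumps of $\hat d_i$ are at most $\theta_1$, so by (18) their sum up to time $t$ is $O(\ln(2+t))$. The jumps (7) in $[2^l,2^{l+1}]$ thus total $O((l+1)2^{-l/6})$, which is summable.

Suppose $U\ne\mathcal V$. Lemma 5 gives $\zeta\to0$, and hence $\xi_U\to0$. Put
$$\xi'=\xi_S-(\mathcal L_{SU}\otimes I)\zeta=(\mathcal L'\otimes I)x_S,\qquad \mathcal L'=\mathcal L_{SS}-\mathcal L_{SU}\mathcal L_{UU}^{-1}\mathcal L_{US}.$$
Then
$$\dot\xi'=(I\otimes(A-BH))\xi'+(I\otimes B)\big[w_S+\mathcal L'u_S-(\mathcal L\tilde y)_S-(\mathcal L_{SU}\otimes H)\zeta\big].$$
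The input is an $L_2$ signal plus a vanishing one, so $\xi\to0$. With a leader, $\bar x$ does not jump. Otherwise, in the formula for $J$ in (7), the denominator is bounded below because $S\ne\emptyset$, and the numerators telescope. This proves the claim.

Since $Ae^{At}$ is bounded, so is $A\bar x$, and therefore $|\dot y_i|\le C+Cd_i|w_i|$. By (18) and the Cauchy–Schwarz inequality,
$$\int_0^T|\dot y_i|\le CT+Cd_i(T)\sqrt{Td_i(T)}=O(T).$$
The state condition thus causes $O(T/\delta(T))=O(T^{4/3})$ events. Each event caused by the gain condition ends an interval longer than one, or one on which $d_i$ grows by at least $\theta_1e^{-\theta_2}$. There are $O(T)$ of these.

(ii) Take the initial data of Theorem 4 and put $\rho=\delta(T/2)$. On each unit interval in $[T/2,T]$, the oscillation of $y_1$ is at least $cR$, while $|\tilde y_1|$ and the jumps of $\hat y_1$ are at most $\rho$. For large $R$ this gives $\mathcal N_1(T)\ge cT/\rho$.

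Since $|w_2|\ge\delta/4$, we have $d_2\ge T\rho^2/32$ on $[T/2,T]$. An interval without events of either agent has length at most one, and $w_2$ is constant on it. For large $d_2(0)$, (16) shows that $H\dot\Delta=HA\Delta-b\hat d_2w_2$ has a fixed sign there and modulus at least $cd_2\delta$. As $|H\Delta|\le C\delta$, such an interval in $[T/2,T]$ has length at most $C/(T\rho^2)$. Therefore
$$\mathcal N_1(T)+\mathcal N_2(T)+1\ge c\max\{T/\rho,\ T^2\rho^2\}\ge c\,(T/\rho)^{2/3}(T^2\rho^2)^{1/3}=cT^{4/3}.\qquad∎$$

## 6 Examples and Discussions

For single-input harmonic oscillators or double integrators, the results read as follows.

| Threshold | Gains | Events by time $T$ |
|---|---|---|
| Rule (6) | bounded | $e^{(k_i/2+\sigma_i\gamma_i/6+o(1))T}$ on moving solutions |
| $(t+2)^{-1/2}/\ln(t+2)$ | bounded | order $T^{3/2}\ln T$ on moving solutions |
| $(1+t)^{-1/3}$ | $O(T^{1/3})$ | order $T^{4/3}$ in the worst case |

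The example of [5] has $\nu=0.1$, $\gamma_i=1$ and $k_i=\sigma_i=0.25$. With these data the exponent (12) equals $4/15$, an asymptotic doubling time of about $2.6$ seconds. This figure refers to (4)–(6), whereas the simulation in [5] uses the variant with an extra quadratic gain.

The lower bounds concern held states and threshold triggers. They do not cover model-based holds or a common sampling clock. Theorem 3 applies on every graph satisfying Assumption 1, while the bounds for equal thresholds are worst-case statements obtained on a leader–follower pair. We have not proved the latter for multi-input agents or for the class of undirected graphs alone.

## 7 Conclusion

This paper has determined the event cost of the FDCDCC controller under decoupled threshold triggers. On moving solutions the original dynamic rule is exponentially expensive. For oscillators and double integrators, changing only the threshold makes the cost polynomial. Within the classes of Theorems 5 and 6, the sharp exponent is $3/2$ with bounded gains and $4/3$ without that requirement.

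## Appendix A. The lemmas in Section 3

**Lemma 1** ([9]). *For $q(t)=\sum_{k=1}^nc_ke^{\lambda_kt}$, a unit interval $\mathcal I$, and $E\subset\mathcal I$ of positive measure,*
$$\sup_{\mathcal I}|q|\le e^{\max_k|\operatorname{Re}\lambda_k|}(C/|E|)^{n-1}\sup_E|q|,$$
*where $C$ is absolute.*

Approximating $A$ by diagonalizable matrices extends this to $q=\ell^Te^{At}x$. In either case,
$$\big|\{t\in\mathcal I:|q(t)|<\kappa\textstyle\sup_{\mathcal I}|q|\}\big|\le C\kappa^{1/n},\tag{19}$$
where $C$ depends only on $n$ and the exponents.

**Lemma 2.** *There are $d_*,c,C$, depending only on $A,B,Q$ and the graph, such that the following holds while $\hat d_i\ge d_*$ for all $i$ in a set $U$ containing no leader.*

*(i) If $U=\mathcal V$, then $V=\sum_i(r_i/\hat d_i)(x_i-\bar x)^TQ(x_i-\bar x)$ satisfies*
$$\dot V\le-2\mu V-c\|w\|^2+C\|\tilde y\|^2.$$

*(ii) If $U\ne\mathcal V$, then for suitable $g_i>0$, $W=\sum_{i\in U}(g_i/\hat d_i)\zeta_i^TQ\zeta_i$ satisfies*
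$$\dot W\le-c\|w_U\|^2+C(\|\tilde y\|^2+\|u_S\|^2).$$

*Neither function increases at events.*

**Proof.** The weights do not increase at events, and $\bar x$ minimizes the sum defining $V$. This proves the last statement.

(i) Let $y_i^\circ=H(x_i-\bar x)$. Since $r^T\mathcal L=0$, inequality (3) gives
$$\dot V\le-2\mu V+\frac{C}{d_*}\|y^\circ\|^2-\sum_{i,j}r_ia_{ij}\|y_i-y_j\|^2+C\|y^\circ\|\|\tilde y\|.$$
The double sum is at least $c\|y^\circ\|^2$, because $H\bar x$ is a convex combination of the $y_i$. Take $d_*$ large, and use Young's inequality and $\|w\|\le C(\|y^\circ\|+\|\tilde y\|)$.

(ii) A nonsingular $M$-matrix admits $G=\operatorname{diag}(g_i)>0$ with $G\mathcal L_{UU}+\mathcal L_{UU}^TG\ge I$ [1]. With $\eta=(I\otimes H)\zeta$, (3) and (8) give
$$\dot W\le(C/d_*-1)\|\eta\|^2+C\|\eta\|(\|\tilde y\|+\|u_S\|).$$
We conclude in the same way. ∎

**Lemma 3.** *We have $HP\not\equiv0$. If the gains are bounded and the thresholds vanish, then (10) holds, and*
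$$\sup_t\|p(t)-HP(t)\bar x(0)\|\le C\sup_t\|\xi(t)\|\sum_i\sup_td_i(t).$$

**Proof.** By the Jordan form, the nonzero columns of the Fourier coefficients of $P$ are eigenvectors of $A$ whose eigenvalues have real part $\nu\ge0$. Since $A-BH$ is Hurwitz, $H$ annihilates none of them.

Let $J_l$ be the jumps of $\bar x$, occurring at times $s_l$. By (7), $\sum_l\|J_l\|\le C\sup\|\xi\|\sum_i\sup d_i$. Moreover,
$$A\bar x(t)=Ae^{At}\bar x(0)+\sum_{s_l\le t}Ae^{A(t-s_l)}J_l.$$
By (2) and dominated convergence, $HA\bar x=\phi\,(p+o(1))$, where
$$p(t)=HP(t)\bar x(0)+\sum_le^{-\nu s_l}HP(t-s_l)J_l.$$
Finally, $\dot y_i-HA\bar x\to0$ by Theorem 1. ∎

**Lemma 4.** *For a moving solution, $|[s,s+1]\setminus G_\kappa|\le C\kappa^{1/n}$ for all $s$. As $t\to\infty$ in $G_\kappa$, the inter-event interval of agent $i$ containing $t$ has length asymptotic to $h=\delta_i(t)/(\phi(t)\|p(t)\|)$, and the mean of $\|\tilde y_i\|^2/\delta_i^2$ over it tends to $1/3$.*

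**Proof.** Take a nonzero component of $p$. Translation preserves the moduli of its coefficients, so its maxima on unit intervals are bounded below. The first claim follows from (19).

We have $h\to0$. On $[t-3h,t+3h]$, regularity and (10) give $\delta_i=\delta_i(t)(1+o(1))$, and $\dot y_i=\phi(t)p(t)$ up to a relative error $o(1)$. Between events $y_i$ moves by at most twice the threshold, so the inter-event interval lies in this window. It ends by the state condition, since $d_i$ converges. Thus $\|\tilde y_i\|/\delta_i$ rises on it linearly from $0$ to $1$, up to an error $o(1)$. Both remaining claims follow. ∎

## Appendix B. The lemmas in Sections 4 and 5

**Lemma 5.** *For single-input agents there are $d_*,C$, depending only on $A,B,Q$ and the graph, with the following property. If $\hat d_i(t_0)\ge d_*$ for all $i\in U$ in (8), then for $t\ge t_0$,*
$$\|\zeta(t)\|\le C\Big[e^{-\frac\mu2(t-t_0)}\|\zeta(t_0)\|+\max_{j,\ t_0\le s\le t}e^{-\frac\mu2(t-s)}\delta_j(s)+\int_{t_0}^te^{-\frac\mu2(t-s)}\|u_S\|\,ds\Big].$$

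**Proof.** Let $b=HB$, $\Pi=I-BH/b$, $\eta_i=H\zeta_i$, $z_i=\Pi\zeta_i$ and $v=\mathcal L_{UU}^{-1}\mathbf 1>0$. Define
$$\Theta=\max_i|\eta_i|/v_i,\qquad Z=\Big(\sum_iz_i^TQz_i\Big)^{1/2}.$$
We have $\dot z_i=\Pi Az_i+\Pi AB\eta_i/b$, $Hz_i=0$ and $z_i^TQ\Pi=z_i^TQ$. So (3) gives the right-derivative bound $D^+Z\le-\mu Z+C_1\Theta$.

At an index attaining $\Theta$, we have $\operatorname{sgn}(\eta_i)(\mathcal L_{UU}\eta)_i\ge\Theta$. Hence, whenever $\Theta>2\|\mathcal L\tilde y\|_\infty$,
$$D^+\Theta\le-cd_*\Theta+C(\Theta+Z+\|u_S\|).$$
The function $Y=\max\{\Theta,\mu Z/(2C_1)\}$ is a norm of $\zeta$. For large $d_*$, the two bounds give $D^+Y\le-\frac\mu2Y+C\|u_S\|$ whenever $Y>C_2\max_j\delta_j$. Integrate from the last time at which $Y\le C_2\max_j\delta_j$, or from $t_0$ if there is no such time. ∎

**Lemma 6.** *In the setting of Theorem 4, suppose that (16) holds and that all events are caused by the state condition. Then*
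$$F_l\le C\delta(l)\big[e^{-\mu l/2}+d(l)^3(\delta(l)/R)^\alpha\big].$$

**Proof.** Let $\tilde w=\tilde y_2-\tilde y_1$, $E_l=\max_{s\in[l,l+1]}|\int_l^s\tilde w|$ and $\kappa^3=d(l)\delta(l)/R$. We first show that
$$E_l\le C\delta(l)\kappa^{1/n}.\tag{20}$$
Since $|\tilde w|\le2\delta$, we may assume that $\kappa$ is small. Put $q=\dot y_1$ and $\bar q=\max_{[l,l+1]}|q|\ge R$. By (16), $d(t+2)\le Cd(t)$. On $[l-1,l+2]\cap[0,\infty)$, equivalence of norms and (16) give
$$|\dot q|\le C\bar q,\qquad |\dot y_i-q|\le C\kappa^3\bar q,\qquad \delta\le C\kappa^3\bar q.$$

Call $t\in[l,l+1]$ good if $|q(t)|\ge\kappa\bar q$. For any fixed $C_3$, we have $\dot y_i=q(t)(1+O(\kappa))$ within distance $C_3\kappa^2$ of a good point. If $C_3$ is large, $y_i$ moves by more than twice the threshold in time $C_3\kappa^2$. The inter-event interval $\mathcal I$ containing $t$ therefore lies within this distance. On $\mathcal I$, the error $\tilde y_i$ runs linearly from $0$ to $-\delta\operatorname{sgn}q$, up to an error $O(\kappa\delta)$. Hence
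$$\int_{\mathcal I}\big(\tilde y_i+\tfrac12\delta\operatorname{sgn}q\big)=O(\kappa\,\delta(l)\,|\mathcal I|).$$

The complete intervals of this kind in $[l,s]$ contribute $O(\kappa\delta(l))$ in total. At most two incomplete ones contribute $O(\kappa^2\delta(l))$. The rest contains no good point, so by (19) it contributes $O(\kappa^{1/n}\delta(l))$. Subtracting the estimates for $i=1,2$ proves (20).

Now $\dot\Delta=(A-\hat dBH)\Delta-\hat dB\tilde w$. By (3) and $\hat d\ge1$, the transition matrix satisfies $\|\Psi(t,s)\|\le Ce^{-\mu(t-s)}$. On $[l,l+1]\cap[0,t]$, the supremum and total variation of $s\mapsto\Psi(t,s)\hat d(s)$ are at most $Cd(t)^2e^{-\mu(t-l)}$. Integration by parts, (20) and (15) yield
$$\|\Delta(t)\|\le Ce^{-\mu t}+Cd(t)^2\sum_{l\le t}e^{-\mu(t-l)}E_l\le C\delta(t)\big[e^{-\mu t/2}+d(t)^3(\delta(t)/R)^\alpha\big].$$
Since $w=H\Delta+\tilde w$, this bound and (20) prove the lemma. ∎

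## References

[1] A. Berman and R.J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[2] A. Cervin and K.J. Åström. On limit cycles in event-based control systems. *46th IEEE Conf. Decis. Control*, 2007.

[3] B. Cheng and Z. Li. Fully distributed event-triggered protocols for linear multi-agent networks. *IEEE Trans. Autom. Control*, 64(4):1655–1662, 2019.

[4] B. Cheng, Y. Lv, and Z. Li. Distributed adaptive event-triggered consensus with discrete control updating. *59th IEEE Conf. Decis. Control*, pages 2793–2798, 2020.

[5] B. Cheng, Y. Lv, Z. Li, and Z. Duan. Discrete communication and control updating in event-triggered consensus. arXiv:2210.17313, 2022.

[6] X. Li, Z. Sun, Y. Tang, and H.R. Karimi. Adaptive event-triggered consensus of multi-agent systems on directed graphs. *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2020.3000819.

[7] D. Meister, F. Aurzada, M.A. Lifshits, and F. Allgöwer. Time- versus event-triggered consensus of a single-integrator multi-agent system. arXiv:2303.11097, 2023.

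[8] M. Miśkowicz. Send-on-delta concept: an event-based data reporting strategy. *Sensors*, 6(1):49–63, 2006.

[9] F.L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5(4):3–66, 1993.

[10] C. Nowzari, E. Garcia, and J. Cortés. Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 105:1–27, 2019.

[11] G. Seyboth, D.V. Dimarogonas, and K.H. Johansson. Event-based broadcasting for multi-agent average consensus. *Automatica*, 49(1):245–252, 2013.

[12] A.A. Stoorvogel, A. Saberi, and D. Nojavanzadeh. Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.
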